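\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A short proof of the convergence rates of maximum multinomial
likelihood estimation in the compound mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regions where malaria is endemic, parasite levels measured in the dry and
wet seasons can be described by a compound mixture model with two unknown
proportions and two unknown distribution functions. Tian, Liang and Li
estimate all four by maximum multinomial likelihood and prove that the
estimators converge at the root-$N$ rate, where $N$ is the total sample size.
In this article, we give a short and elementary proof of their theorem. We
compare the estimator directly with the true parameter, which reduces the
problem to bounding one expectation. No preliminary estimator, isotonic
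regression, or uniform convergence of empirical distribution functions is
needed. The proof also shows that the common-support condition and the
trimming of the likelihood can be dropped.

\vskip0.3cm\noindent\textbf{Key words:} \textit{Binomial likelihood; Compound
mixture; Convergence rate; Kullback--Leibler divergence; Multinomial
likelihood.}

\vskip0.3cm\noindent\textbf{AMS Subject Classifications:}
\textit{Primary} \textbf{62G20}, \textit{Secondary} \textbf{62G05}.

\vskip0.3cm\noindent\textbf{Short title:} \textit{Convergence rates in the
compound mixture model}
\end{abstract}

\section{Introduction}

Where malaria is endemic, a child with fever may carry parasites without the
parasites being the cause of the fever. The frequency of clinical malaria must
therefore be estimated indirectly. One way is to compare parasite levels from
the dry season, when the disease is rare, with those from the wet season, when
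malaria and nonmalaria cases occur together.

\citet{Qin05} describe such data by a compound mixture model. The dry-season
levels $X_1,\ldots,X_m$ and the wet-season levels $Y_1,\ldots,Y_n$ are
independent, with cumulative distribution functions (cdfs)
\begin{align*}
X_i&\sim F_X(x)=pI(x\geq0)+(1-p)F_1(x),\\
Y_j&\sim F_Y(x)=(1-\lambda)F_X(x)+\lambda F_2(x).
\end{align*}
Here $\lambda$ is the wet-season frequency of malaria and $p$ is the chance
that a nonmalaria individual has no parasites. The cdfs $F_1$ and $F_2$
describe the positive levels of nonmalaria and malaria individuals, so
$F_1(0)=F_2(0)=0$.

\citet{Qin05} link $F_1$ and $F_2$ through a density ratio model.
\citet{Tian25} leave both cdfs unspecified and estimate $(\lambda,p,F_1,F_2)$
by maximizing a multinomial likelihood; see also \citet{Tian20}. Their main
theorem gives the rate $N^{-1/2}$, $N=m+n$, for all four components. Its
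proof, the only one we know of, passes through a plug-in estimator and a
monotone correction of that estimator.

In this paper, we prove the theorem without any auxiliary estimator. The
maximizer fits the data at least as well as the true parameter does, so it is
enough to bound the deviance at the true parameter. We show that this deviance
has mean at most $5N$. The calculation rests on the inequality
$\log x\leq x-1$, the variance of a binomial proportion, and the convexity of
$x\log x$. It requires nothing of $F_1$ and $F_2$ beyond continuity.

Section~\ref{review} reviews the existing proof and the sources of the ideas we
use. Section~\ref{method} defines the estimator and states the theorem, and
Section~\ref{conclusion} concludes. The complete proof is in the Appendix.

\section{Binomial likelihood and the existing proof}
\label{review}

\subsection{Comparison with a plug-in estimator}

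The binomial likelihood of \citet{Qin14} splits the data at a threshold and
adds the resulting log-likelihoods over many thresholds. \citet{Lee16} study
its asymptotic behaviour in instrumental variable models. They trim the extreme
thresholds, at which the cell probabilities approach zero. \citet{Tian25} add a
third cell for the zero observations and keep the trimming.

The proof of \citet{Tian25} bounds the deviance at the maximizer from both
sides. The lower bound comes from a quadratic inequality that they take from
\citet{Lee16}. The upper bound needs a competitor in the parameter space. The
plug-in estimator of $F_2$ need not be a cdf, so they apply isotonic regression
to it and control the loss of likelihood by a Taylor expansion. This step is
supported by a lemma giving the rates of the plug-in proportions, the limits of
the two trimming quantiles, and the uniform rates of the plug-in cdfs. The
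trimming and a common-support condition keep the denominators of the expansion
away from zero.

\subsection{Comparison with the true parameter}

We retain their idea of a quadratic lower bound, but take the true parameter
as the competitor. This is the familiar ``basic inequality'' of M-estimation
\citep{Geer00}. The two divergence inequalities that we need are classical
\citep[Section~2.4]{Tsybakov09}, and the bound on the mean deviance of a single
multinomial sample is also known \citep{Paninski03}. Each takes one line, and
we include the proofs. Sums of local deviances are related to the integrated
likelihood ratio statistics of \citet{Einmahl03}, whose limit theory we do not
need.

The remaining difficulty is that the thresholds are themselves observations.
We deal with it by the usual leave-one-out device. Given one observation, the
threshold it defines is fixed for all the others, and its own contribution to
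the deviance is bounded by an integrable logarithm. Small cell probabilities
therefore need no separate treatment.

\section{Maximum multinomial likelihood estimation}
\label{method}

\subsection{Multinomial likelihood}

A threshold $t>0$ divides $[0,\infty)$ into the cells $\{0\}$, $(0,t]$, and
$(t,\infty)$, which we label $c=0,1,2$. With $\bar F=1-F$, the vectors of cell
probabilities of $X_i$ and $Y_j$ are
\begin{equation}
\label{cells}
\begin{split}
u(t)&=\big(p,\ (1-p)F_1(t),\ (1-p)\bar F_1(t)\big),\\
v(t)&=(1-\lambda)u(t)+\lambda\big(0,\ F_2(t),\ \bar F_2(t)\big).
\end{split}
\end{equation}
Write $\tilde u(t)$ and $\tilde v(t)$ for the observed cell proportions in the
two samples.

Denote the distinct positive observations in the pooled sample by
$t_1<\cdots<t_k$. For a fixed $q\in[0,0.5)$, put
$$
I_q=\big\{h\in\{1,\ldots,k\}:\ \lceil kq\rceil\leq h\leq\lceil k(1-q)\rceil\big\}.
$$
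The number $k_q$ of elements of $I_q$ satisfies $k_q\geq(1-2q)k$. The
multinomial likelihood of \citet{Tian25}, who take $q>0$, is
$$
l_M(\lambda,p,F_1,F_2)=\sum_{h\in I_q}\sum_{c=0}^2
\big\{m\tilde u_c(t_h)\log u_c(t_h)+n\tilde v_c(t_h)\log v_c(t_h)\big\},
$$
with $0\log0=0$. Let $(\hat\lambda,\hat p,\hat F_1,\hat F_2)$ be any maximizer
of $l_M$ over all pairs of proportions in $[0,1]$ and all pairs of cdfs. One
exists because $\exp(l_M)$ is a continuous function of the two proportions and
the values of the cdfs at the $t_h$, and these range over a compact set. From
now on, $(\lambda,p,F_1,F_2)$, $u$, and $v$ refer to the true values.

\subsection{Asymptotic properties}

We work under three conditions:
\begin{enumerate}
\item[{\bf A1}.] $\lambda,p\in(0,1)$.
\item[{\bf A2}.] The ratio $n/N$ equals a constant $\rho\in(0,1)$.
\item[{\bf A3$'$}.] $F_1$ and $F_2$ are continuous.
\end{enumerate}
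The event $k=0$ then has probability at most $p^m\to0$, and we disregard it in
statements about the estimator.

\begin{theorem}
\label{thm}
Under A1, A2, and A3$'$, for every fixed $q\in[0,0.5)$,
\begin{enumerate}
\item[(a)] $\hat\lambda-\lambda=O_p(N^{-1/2})$ and $\hat p-p=O_p(N^{-1/2})$;
\item[(b)] $k_q^{-1}\sum_{h\in I_q}\{\hat F_s(t_h)-F_s(t_h)\}^2=O_p(N^{-1})$
for $s=1,2$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm} in the Appendix and comment here on its conditions.
A1 and A2 are those of \citet{Tian25}. Their Condition A3 asks for absolutely
continuous cdfs that increase strictly on a common support, and so implies
A3$'$. Theorem~\ref{thm} therefore contains their Theorem~1 in full. It also
covers the untrimmed likelihood, $q=0$, and components with different supports,
as would arise if clinical malaria occurred only above some parasite level.

\section{Conclusion}
\label{conclusion}

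We have derived the convergence rates of the maximum multinomial likelihood
estimator from a single bound on the mean deviance. The only property of the
estimator that we use, apart from its lying in the parameter space, is that its
likelihood is no smaller than that of the true parameter. The rates therefore
hold for any EM iterate with this property, whether or not it is a global
maximizer. The argument does not give the limiting distribution, a question
left open by \citet{Tian25}.

\begin{thebibliography}{9}

\bibitem[Einmahl and McKeague(2003)]{Einmahl03}
Einmahl, J. H. J. and McKeague, I. W. (2003), `Empirical likelihood based
hypothesis testing', {\em Bernoulli} {\bf 9}(2), 267--290.

\bibitem[Lee et~al.(2016)]{Lee16}
Lee, K., Bhattacharya, B. B., Qin, J. and Small, D. S. (2016), `Nonparametric
inference for distributional treatment effects in instrumental variable
models', arXiv:1605.03868.

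\bibitem[Paninski(2003)]{Paninski03}
Paninski, L. (2003), `Estimation of entropy and mutual information',
{\em Neural Computation} {\bf 15}(6), 1191--1253.

\bibitem[Qin et~al.(2014)]{Qin14}
Qin, J., Garcia, T. P., Ma, Y., Tang, M.-X., Marder, K. and Wang, Y. (2014),
`Combining isotonic regression and EM algorithm to predict genetic risk under
monotonicity constraint', {\em The Annals of Applied Statistics} {\bf 8}(2),
1182--1208.

\bibitem[Qin and Leung(2005)]{Qin05}
Qin, J. and Leung, D. H. Y. (2005), `A semiparametric two-component
``compound'' mixture model and its application to estimating malaria
attributable fractions', {\em Biometrics} {\bf 61}(2), 456--464.

\bibitem[Tian(2020)]{Tian20}
Tian, Z. (2020), {\em Nonparametric Estimation in a Compound Mixture Model and
False Discovery Rate Control with Auxiliary Information}, PhD thesis,
University of Waterloo.

\bibitem[Tian et~al.(2025)]{Tian25}
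Tian, Z., Liang, K. and Li, P. (2025), `Maximum multinomial likelihood
estimation in compound mixture model with application to malaria study',
arXiv:2507.15623.

\bibitem[Tsybakov(2009)]{Tsybakov09}
Tsybakov, A. B. (2009), {\em Introduction to Nonparametric Estimation},
Springer, New York.

\bibitem[van~de Geer(2000)]{Geer00}
van de Geer, S. (2000), {\em Empirical Processes in M-Estimation}, Cambridge
University Press, Cambridge.

\end{thebibliography}

\section*{Appendix: Proof of Theorem 1}

\subsection*{Technical preparation}

For probability vectors $a$ and $b$ on the three cells, let
$K(a,b)=\sum_c a_c\log(a_c/b_c)$ be the Kullback--Leibler divergence. A term is
$0$ if $a_c=0$ and $+\infty$ if $a_c>0=b_c$. Write $\|\cdot\|$ for the
Euclidean norm. The deviance of the true parameter at $t$ (without the
customary factor 2) and its total are
$$
D(t)=mK\big(\tilde u(t),u(t)\big)+nK\big(\tilde v(t),v(t)\big),
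\qquad T=\sum_{h=1}^kD(t_h).
$$

\begin{lemma}
\label{lem}
\leavevmode
\begin{enumerate}
\item[(a)] $\|a-b\|^2\leq4K(a,b)$. In particular, $D(t)\geq0$.
\item[(b)] If $a$ is the vector of cell proportions in $r$ independent trials
with cell probabilities $b$, then $E\{rK(a,b)\}\leq2$.
\item[(c)] Under A1 and A3$'$, $E(T)\leq5N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part (a), we may assume $K(a,b)<\infty$. Applying $\log x\leq x-1$ to
$x=\sqrt{b_c/a_c}$ in the cells with $a_c>0$, and then using
$\sqrt{a_c}+\sqrt{b_c}\leq2$, we get
$$
K(a,b)\geq2\sum_c\big(a_c-\sqrt{a_cb_c}\big)
=\sum_c\big(\sqrt{a_c}-\sqrt{b_c}\big)^2\geq\tfrac14\|a-b\|^2 .
$$

For Part (b), discard the cells with $b_c=0$, which are almost surely empty.
The same inequality with $x=a_c/b_c$ and the binomial variance give
$$
E\{K(a,b)\}\leq E\sum_ca_c\Big(\frac{a_c}{b_c}-1\Big)
=\sum_c\frac{\mathrm{var}(a_c)}{b_c}=\sum_c\frac{1-b_c}{r}\leq\frac2r .
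$$

For Part (c), condition on $X_1=t>0$. Since $X_1$ lies in the cell $(0,t]$, we
have $m\tilde u(t)=(m-1)a+(0,1,0)$, where $a$ is the vector of cell proportions
of $X_2,\ldots,X_m$. Because $x\log x$ is convex, $K$ is convex in its first
argument, and so
$$
D(t)\leq(m-1)K\big(a,u(t)\big)+nK\big(\tilde v(t),v(t)\big)-\log u_1(t),
$$
the first term being absent if $m=1$. The other observations are independent
of $X_1$, so by Part (b) the first two terms each have conditional mean at most
2. Moreover, $u_1(t)=P(0<X_1\leq t)$ is continuous in $t$. Hence, given
$X_1>0$, the variable $u_1(X_1)$ is uniform on $(0,w)$, where $w=P(X_1>0)$.
It follows that
$$
E\{D(X_1);\,X_1>0\}\leq\int_0^w(4-\log x)\,dx\leq\int_0^1(4-\log x)\,dx=5 .
$$
The same bound holds for each $X_i$ and, on exchanging the roles of the two
samples, for each $Y_j$. Every $t_h$ is a positive observation and $D\geq0$, so
adding these $N$ bounds gives $E(T)\leq5N$.
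\end{proof}

\subsection*{Proof of Theorem 1}

Define $\hat u(t)$, $\hat v(t)$, and $\hat D(t)$ like $u(t)$, $v(t)$, and
$D(t)$, with the estimator in place of the true parameter, and let
$$
\delta(t)=\big\{\|\hat u(t)-u(t)\|^2+\|\hat v(t)-v(t)\|^2\big\}^{1/2}.
$$
There are two steps, both deterministic. The first bounds $\delta$ in terms of
$T$, and the second bounds the four estimation errors in terms of $\delta$.

\medskip\noindent\emph{Step 1.}
By Lemma~\ref{lem}(a), at every $t>0$,
$$
\|\hat u-u\|^2\leq2\|\tilde u-\hat u\|^2+2\|\tilde u-u\|^2
\leq8K(\tilde u,\hat u)+8K(\tilde u,u),
$$
and likewise for $v$. Thus $\min(m,n)\,\delta^2(t)\leq8\{\hat D(t)+D(t)\}$.
At any parameter value, the deviance summed over $I_q$ equals $-l_M$ plus a
finite term that depends on the data alone. Since the estimator maximizes
$l_M$, we have $\sum_{h\in I_q}\hat D(t_h)\leq\sum_{h\in I_q}D(t_h)\leq T$.
Therefore
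\begin{equation}
\label{basic}
\sum_{h\in I_q}\delta^2(t_h)\leq\frac{16\,T}{\min(m,n)}.
\end{equation}

\medskip\noindent\emph{Step 2.}
Fix $t>0$ and suppress it from the notation. By \eqref{cells},
\begin{align*}
\hat p-p&=\hat u_0-u_0,\\
p(\hat\lambda-\lambda)&=(1-\hat\lambda)(\hat p-p)-(\hat v_0-v_0),\\
(1-p)(\hat F_1-F_1)&=(\hat u_1-u_1)+(\hat p-p)\hat F_1,\\
\lambda(\hat F_2-F_2)&=(\hat v_1-v_1)-(1-\lambda)(\hat u_1-u_1)
+(\hat\lambda-\lambda)(\hat u_1-\hat F_2).
\end{align*}
As $\hat\lambda$, $\hat F_1$, $\hat F_2$, and $\hat u_1$ lie in $[0,1]$, the
right-hand sides are, in turn, at most $\delta$, $2\delta$, $2\delta$, and
$2\delta+2\delta/p$ in absolute value. So each of the four errors is at most
$C\delta(t)$ in absolute value, where $C=4/\{\lambda p(1-p)\}$. Squaring,
averaging over $t=t_h$ for $h\in I_q$, and using \eqref{basic}, we obtain for
$s=1,2$
\begin{equation}
\label{final}
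\max\Big[(\hat\lambda-\lambda)^2,\ (\hat p-p)^2,\
\frac1{k_q}\sum_{h\in I_q}\{\hat F_s(t_h)-F_s(t_h)\}^2\Big]
\leq\frac{16\,C^2\,T}{k_q\min(m,n)}.
\end{equation}

It remains to read off the order of the right-hand side. Lemma~\ref{lem}(c) and
Markov's inequality give $T=O_p(N)$, and $\min(m,n)$ is a fixed positive
multiple of $N$ by A2. By A3$'$, the positive $X_i$ are almost surely distinct,
so $k_q\geq(1-2q)\sum_{i=1}^mI(X_i>0)$. Since $p<1$, the law of large numbers
gives $1/k_q=O_p(N^{-1})$. The right-hand side of \eqref{final} is thus
$O_p(N^{-1})$, which proves both (a) and (b). \qed

\end{document}
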